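# Metrically Subregular Descriptions of Closed Sets by Finitely Many Smooth Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric subregularity can be gained or lost when a feasible set is described by different constraints. We determine which closed subsets of $\mathbb R^n$ can be described, near a given point, by a metrically subregular system of finitely many smooth inequalities. For inequalities of class $C^{1,\omega}$ this is possible if and only if the set is convex up to an error governed by the modulus $\omega$ and the faces of its normal cones satisfy a pigeonhole condition. For the class $C^{k,\omega}$, with any finite $k$, we give additional necessary and sufficient conditions which involve only the sharp edges of the set. We deduce that a finite subregular system can be replaced locally by an equally smooth system satisfying the Mangasarian–Fromovitz condition exactly when the tangent cones have locally constant dimension. For semialgebraic sets and points given by algebraic data, the existence of a finite subregular $C^k$ description is decidable.

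**Key words.** Metric subregularity, error bounds, constraint qualification, prox-regularity, Whitney extension

**AMS subject classifications.** 90C31, 49J53, 26B05, 14P10

## 1. Introduction

Let $g$ be a smooth mapping from a neighborhood of $\bar x\in\mathbb R^n$ into a Banach space $Y$, and let $C\subset Y$ be a closed convex set containing $g(\bar x)$. The system $g(x)\in C$, with feasible set $S$, is *metrically subregular* at $\bar x$ if there is some $\kappa>0$ with

$$\mathrm d(x,S)\le\kappa\,\mathrm d(g(x),C)\quad\text{for all $x$ near }\bar x. \tag{1.1}$$

The case of main interest is the finite system

$$g_i(x)\le0,\quad i=1,\dots,m, \tag{1.2}$$

in which equations are written as pairs of inequalities.

Estimate (1.1) yields multipliers and exact penalty functions, and there are many criteria for it, see e.g. [3], [9], [12]. Gfrerer [8] gave necessary and sufficient second order conditions which differ mainly in the strictness of one inequality. Such criteria test a given system. When the test fails, they do not tell whether the fault lies with the functions $g_i$ or with the set $S$. The system $x^2\le0$ is repaired by adding the redundant inequalities $\pm x\le0$. We will see that no finite collection of redundant $C^1$ inequalities repairs the system $x_1^2+x_2^2\le x_3^4$.

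In this paper we start from a closed set $S\subset\mathbb R^n$ and a point $\bar x\in S$. A system whose feasible set agrees with $S$ near $\bar x$ is called a *description* of $S$. The description is *subregular* if (1.1) holds, and *finite* if it has the form (1.2). We characterize the sets which have a finite subregular description. Appending such a description to any other one produces a subregular system, so this also decides when redundant constraints can restore the error bound.

For affine constraints the answer is classical. A closed set is a polyhedron if and only if it is convex and has finitely many faces [19, Thm. 19.1], and then (1.1) is Hoffman's bound [11]. Theorem 3.4 is a nonlinear counterpart of this statement for the class $C^{1,\omega}$. Theorem 4.3 treats every class $C^{k,\omega}$ with $k<\infty$. Neither theorem assumes anything about $S$ beyond closedness. We do not treat $C^\infty$ or analytic descriptions.

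The closest earlier results are the following. Sets with a subregular smooth description belong to the subamenable compositions of [17]. They are known to be subsmooth in the $C^1$ case and prox-regular in the $C^2$ case; see [2], [17], [18], [24], and [15] for related geometric properties. Maxima of compact families of smooth functions were characterized by Spingarn and Rockafellar, see [22] and [20, Ch. 10]. Our preliminary Theorem 3.3, which allows an arbitrary convex set $C$, follows that pattern. The difficulty is to use only finitely many inequalities while keeping the multipliers bounded, and we are not aware of an earlier characterization in this case.

Reformulation as a means of gaining regularity appears in facial reduction for convex programs [5]. It also appears in Lu's theorem [16] that constant rank systems can be rewritten so as to satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ). Theorem 5.1 identifies all finite subregular systems whose feasible sets admit a description with MFCQ.

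## 2. Preliminaries

Throughout, $S\subset\mathbb R^n$ is closed and $\bar x\in S$. Norms in finite dimensions are Euclidean, $\mathcal B$ is the closed unit ball, and $e_j$ are the unit coordinate vectors. The letter $c$ stands for positive constants which may change from line to line and do not depend on the points considered.

For $x\in S$ we denote by $T(x)$ the contingent cone and by $N(x):=T(x)^\circ$ the regular normal cone. If $x$ is a point of $S$ nearest to $y$, then $y-x\in N(x)$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. For $k\ge1$, a mapping is of class $C^{k,\omega}$ if it is $C^k$ and locally $\|D^kg(x)-D^kg(y)\|\le c\,\omega(\|x-y\|)$. This class is contained in $C^{1,\omega}$ and is preserved by composition and by the implicit function theorem. Near a given point, every $C^k$ mapping on $\mathbb R^n$ is of class $C^{k,\omega}$ for some $\omega$. We put $\Omega(t):=t^k\omega(t)$.

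A *jet* based at $x$ is a pair $(x,P)$, where $P$ is a polynomial of degree at most $k$. Two jets $(x,P)$ and $(\tilde x,\tilde P)$ are *$M$-compatible* if, with $r=\|x-\tilde x\|$,

$$|\partial^\alpha(P-\tilde P)(y)|\le Mr^{k-|\alpha|}\omega(r),\quad |\alpha|\le k,\ y\in\{x,\tilde x\}.$$

For $x=\tilde x$ this means $P=\tilde P$. We use the Whitney–Glaeser theorem [10], [23, Ch. VI] in the following form: pairwise $M$-compatible jets with base points in a bounded set are Taylor jets of a single function of class $C^{k,\omega}$ on $\mathbb R^n$.

For a system (1.2) let $I(x):=\{i\mid g_i(x)=0\}$. The next lemma is essentially known, cf. [24].

**Lemma 2.1.** *Let $g_1,\dots,g_m$ be $C^1$ functions which are nonpositive on $S$ near $\bar x$. They form a subregular description of $S$ if and only if there is some $\kappa$ such that, for all $x\in S$ near $\bar x$, every $v\in N(x)$ can be written as*

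$$v=\sum_{i\in I(x)}\lambda_i\nabla g_i(x),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i\le\kappa\|v\|. \tag{2.1}$$

*In this case, near $\bar x$, the mapping $N$ has closed graph, $N(x)$ is generated by the active gradients, $T(x)=N(x)^\circ$, and*

$$\mathrm d(y+tu,S)=o(t)\quad\text{as }S\ni y\to x,\ t\downarrow0,\qquad\forall u\in T(x). \tag{2.2}$$

*Proof.* Put $\theta(y):=\max\{0,g_1(y),\dots,g_m(y)\}$ and assume $\mathrm d(\cdot,S)\le\kappa\theta$ near $\bar x$. For $v\in N(x)$ and $u\in\mathbb R^n$, comparison with a point of $S$ nearest to $x+tu$ gives

$$t\langle v,u\rangle\le\|v\|\,\mathrm d(x+tu,S)+o(t). \tag{2.3}$$

Hence $\langle v,u\rangle\le\kappa\|v\|\max\{0,\langle\nabla g_i(x),u\rangle\mid i\in I(x)\}$ for all $u$, and (2.1) follows by separation.

Conversely, let $y\notin S$ be close to $\bar x$, let $x$ be a nearest point of $S$, and apply (2.1) to $v=y-x$. Then

$$\|v\|^2=\sum_i\lambda_i\langle\nabla g_i(x),y-x\rangle\le\kappa\|v\|\big(\theta(y)+o(\|v\|)\big)$$

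as $y\to\bar x$. Thus $\mathrm d(y,S)\le2\kappa\theta(y)$ near $\bar x$.

The active gradients always belong to $N(x)$, so (2.1) gives the statements on $N$. For $u\in N(x)^\circ$ we have $\theta(y+tu)=o(t)$ as $S\ni y\to x$ and $t\downarrow0$. This proves $T(x)=N(x)^\circ$ and (2.2). □

## 3. Descriptions of class $C^{1,\omega}$

### 3.1. A general construction of valid inequalities

All finite systems of inequalities constructed below come from the following proposition. Its first step is in the spirit of the coverings by Lipschitz graphs obtained from Dilworth's theorem in [1]. For jets we argue instead with the familiar shifted dyadic grids of harmonic analysis.

**Proposition 3.1.** *Let $U$ be a ball and let $\mathcal P$ be a set of jets based in $S\cap U$. Assume that there are $M>0$ and $p\in\mathbb N$ such that*

*(a) $P(y)\le M\Omega(\|y-x\|)$ for all $(x,P)\in\mathcal P$ and $y\in S\cap U$;*

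*(b) among any $p+1$ members of $\mathcal P$, two are $M$-compatible.*

*Then there are at most $p^{2^n}$ functions of class $C^{k,\omega}$, nonpositive on $S\cap U$, such that every member of $\mathcal P$ is a Taylor jet of one of them.*

*Proof. Step 1.* We color $\mathcal P$ with $p^{2^n}$ colors so that jets of the same color are $M'$-compatible, where $M'$ depends only on $M,p,n,k$. By the de Bruijn–Erdős theorem [6], a graph can be colored with a given finite number of colors if all its finite subgraphs can. Hence we may assume that $\mathcal P$ is finite.

Call two distinct jets adjacent if they are $M$-compatible. For $H\subset\mathcal P$ let $a(H)\le p$ be the largest number of pairwise nonadjacent members of $H$. Choose $j_0$ with $2^{-j_0}\ge6\operatorname{diam}U$. For each $\tau\in\{0,\frac13\}^n$ the cubes

$$2^{-j}\big(z+(-1)^j\tau+[0,1)^n\big),\quad z\in\mathbb Z^n,\ j\ge j_0,$$

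form a nested dyadic grid. Fix one grid. By the *components of a cube* $Q$ we mean the connected components of the graph formed by the jets based in $Q$.

We claim that each component $H$ of a cube $Q$ can be colored with $a(H)$ colors so that, for every cube $\tilde Q\subset Q$, equally colored members of $H$ based in $\tilde Q$ lie in one component of $\tilde Q$. If $Q$ contains only one base point, its components are single jets and the claim is clear.

We proceed by induction from small to large cubes. For a child $Q_1$ of $Q$, the part of $H$ based in $Q_1$ is a union of components $H_1,\dots,H_s$ of $Q_1$. Jets in different $H_l$ are nonadjacent, so $\sum_la(H_l)\le a(H)$. We color the $H_l$ by induction with disjoint sets of colors, and use the same $a(H)$ colors for every child of $Q$. This proves the claim.

In each largest cube we give the components disjoint sets of colors. This colors $\mathcal P$ with $p$ colors. Now take the product of the colorings belonging to the $2^n$ grids.

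Let $(x,P)$ and $(\tilde x,\tilde P)$ be distinct jets of the same product color. Then $r:=\|x-\tilde x\|>0$. Choose $j$ with $3r<2^{-j}\le6r$. In each coordinate, the endpoints of the two shifted partitions of level $j$ are at least $2^{-j}/3$ apart. Hence one of the grids has a cube $Q$ of level $j$ containing $x$ and $\tilde x$, and the two jets lie in one component of $Q$.

A shortest path joining them in this component has fewer than $2p$ steps, since every second vertex of it gives a set of pairwise nonadjacent jets. By Taylor's formula, the difference $R$ of two consecutive polynomials on the path satisfies $|\partial^\alpha R|\le cMr^{k-|\alpha|}\omega(r)$ on $Q$. Summation shows that the two jets are $2pcM$-compatible.

*Step 2.* Fix a color class, and let $X$ be the closure of its set of base points. The Whitney–Glaeser theorem provides $f\in C^{k,\omega}$ having these jets. By (a) and Taylor's formula,

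$$f(y)\le c\,\Omega(\delta(y)),\quad y\in S\cap U,\qquad\text{where }\delta:=\mathrm d(\cdot,X).$$

Let $(\chi_Q)$ be a Whitney partition of unity on $\mathbb R^n\setminus X$ [23, Ch. VI]. Put $\psi:=\sum_Q\Omega(\operatorname{diam}Q)\chi_Q$ off $X$ and $\psi:=0$ on $X$. Since $\Omega(2t)\le2^{k+1}\Omega(t)$, we have off $X$

$$\psi\ge c^{-1}\Omega(\delta),\qquad|\partial^\alpha\psi|\le c\,\delta^{k-|\alpha|}\omega(\delta),\quad|\alpha|\le k+1.$$

Thus $\psi$ is $C^k$ with zero jets on $X$. It is also of class $C^{k,\omega}$. Indeed, for $\|y-\tilde y\|\le\delta(y)/2$ we use the bound of order $k+1$ and the monotonicity of $\omega(t)/t$, and otherwise the bound of order $k$. For large $L$, the function $f-L\psi$ is nonpositive on $S\cap U$ and has the prescribed jets. □

### 3.2. Generators of convex cones

By Lemma 2.1 we need generators of the normal cones which represent all unit normals with bounded coefficients. Extreme rays do not suffice, as a planar sector with angle close to $\pi$ shows. The generators must also depend on the cone in a Lipschitz way. We use a Gaussian variant of the Steiner point, cf. [21].

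For closed convex cones $F,\tilde F$ let $\rho(F,\tilde F)$ be the Hausdorff distance between $F\cap\mathcal B$ and $\tilde F\cap\mathcal B$. By a *face* of $F$ we always mean an exposed face $F\cap u^\perp$ with $u\in F^\circ$, including $F$ itself.

A cone with finitely many faces is polyhedral. Indeed, every relative boundary point lies in a proper face, so one exposing inequality for each proper face defines the cone within its linear hull.

Let $\Pi_F$ be the projection onto $F$, let $\xi$ be a standard Gaussian vector in $\mathbb R^n$, and put

$$s_a(F):=\mathbb E\,\Pi_F(a+\xi),\qquad a\in\mathcal A:=\{0,\pm e_1,\dots,\pm e_n\}.$$

Clearly $s_a(F)\in F$ and $\|s_a(F)\|\le1+\sqrt n$.

**Lemma 3.2.** *There is a constant $c$, depending only on $n$, with the following properties.*

1. *$\|s_a(F)-s_a(\tilde F)\|\le c\,\rho(F,\tilde F)$ for all $a\in\mathcal A$.*
2. *Every element $v$ of a polyhedral cone $F$ is a nonnegative combination of vectors $s_a(G)$, with $a\in\mathcal A$ and $G$ a face of $F$, whose coefficients sum to at most $c\|v\|$.*

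*Proof.* The mapping $\Pi_F$ is the gradient of $q_F:=\frac12\|\Pi_F\cdot\|^2$. Integration by parts therefore gives $s_a(F)=\mathbb E[q_F(a+\xi)\xi]$. Since $\|\Pi_F\cdot\|$ is the support function of $F\cap\mathcal B$, we have $|q_F(z)-q_{\tilde F}(z)|\le\rho(F,\tilde F)\|z\|^2$. The first assertion follows.

We prove the second by induction on $\dim F$. If $F$ is a subspace, then $s_a(F)=\Pi_Fa$ and $v=\sum_jv_j\Pi_Fe_j$, as required.

Otherwise choose $z\in F$ with $-z\notin F$. The nonzero vector $z+\Pi_F(-z)=-\Pi_{F^\circ}(-z)$ belongs to $F\cap(-F^\circ)$. Let $w$ be its normalization. Then $\langle\Pi_F\xi,w\rangle\ge\max\{0,\langle\xi,w\rangle\}$, whence

$$\langle s_0(F),w\rangle\ge1/\sqrt{2\pi}.$$

As $\langle\cdot,w\rangle\ge0$ on $F$, the largest $t\ge0$ with $v-ts_0(F)\in F$ is at most $\sqrt{2\pi}\|v\|$. For this $t$, the vector $v-ts_0(F)$ lies in a proper face of $F$ and has norm at most $c\|v\|$. The induction hypothesis applies to it. □

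### 3.3. Necessary and sufficient conditions

We consider two conditions on $S$. In both, $U$ is some ball around $\bar x$ and $M$ is some constant.

**(A)** For all $x,y\in S\cap U$ and $v\in N(x)$,
$$\langle v,y-x\rangle\le M\|v\|\,\|y-x\|\,\omega(\|y-x\|).$$

**(B)** There is some $p\in\mathbb N$ such that, whenever $x_0,\dots,x_p\in S\cap U$ and $F_i$ is a face of $N(x_i)$, there are $i\ne j$ with
$$\rho(F_i,F_j)\le M\omega(\|x_i-x_j\|).$$

For $\omega(t)=t$, condition (A) is prox-regularity at $\bar x$ [18]. With unspecified $\omega$ it is uniform subsmoothness near $\bar x$ [2]. We first record that (A) alone answers the question when the convex set $C$ may be chosen freely.

**Theorem 3.3.** *$S$ has a subregular description $g(x)\in C$, with $g$ of class $C^{1,\omega}$ and $C$ a closed convex subset of some Banach space, if and only if (A) holds. For $\omega(t)=t$ one can take $g(x)=(x,\|x\|^2)\in\mathbb R^{n+1}$.*

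*Proof.* Let a subregular description be given. Let $x,y\in S$ be close to $\bar x$ and put $u=y-x$. By convexity of $C$,

$$\mathrm d(g(x+tu),C)\le t\|g(y)-g(x)-Dg(x)u\|+o(t)\le ct\|u\|\omega(\|u\|)+o(t).$$

Together with (1.1) and (2.3), this gives (A).

Conversely, put $\phi(u):=2\int_0^{\|u\|}\omega(t)\,dt$. By concavity of $\omega$, this function is of class $C^{1,\omega}$ and lies between $\|u\|\omega(\|u\|)$ and twice this value. Let $\Theta:=\{(x,v)\mid x\in S\cap U,\ v\in N(x)\cap\mathcal B\}$, let $C$ be the nonpositive cone of $\ell^\infty(\Theta)$, and define

$$g(y):=\big(\langle v,y-x\rangle-M\phi(y-x)\big)_{(x,v)\in\Theta}.$$

By (A), $g(S\cap U)\subset C$. For $y\notin S$ near $\bar x$, take a nearest point $x\in S$ and $v=(y-x)/\|y-x\|$. The corresponding component of $g(y)$ is at least $\frac12\mathrm d(y,S)$, which proves (1.1).

If $\omega(t)=t$, then $g(y)$ is a continuous affine function of $(y,\|y\|^2)$, and we replace $C$ by its preimage under this function. □

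**Theorem 3.4.** *$S$ has a finite subregular description of class $C^{1,\omega}$ if and only if (A) and (B) hold.*

*Proof.* Let (1.2) be such a description. Then (A) holds by Theorem 3.3. Give each face $F$ of $N(x)$ the label

$$J:=\{i\in I(x)\mid\nabla g_i(x)\in F\}.$$

If $v\in F\cap\mathcal B$, only indices from $J$ can have positive coefficients in (2.1). If a face $\tilde F$ of $N(\tilde x)$ has the same label, then $\sum_{i\in J}\lambda_i\nabla g_i(\tilde x)\in\tilde F$. Hence

$$\mathrm d(v,\tilde F\cap\mathcal B)=\mathrm d(v,\tilde F)\le c\,\omega(\|x-\tilde x\|).$$

By symmetry, (B) holds with $p=2^m$.

Now assume (A) and (B). Taking all $x_i$ equal, we see that $N(x)$ has at most $p$ faces and is therefore polyhedral. For fixed $a\in\mathcal A$ consider the jets

$$\big(x,\langle s_a(F),\cdot-x\rangle\big),\qquad x\in S\cap U,\quad F\text{ a face of }N(x).$$

By (A) they satisfy assumption (a) of Proposition 3.1 with $k=1$.

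To verify (b), suppose that $\rho(F,\tilde F)\le M\omega(r)$ with $r=\|x-\tilde x\|$. Put $s=s_a(F)$ and $\tilde s=s_a(\tilde F)$. Lemma 3.2 gives $\|s-\tilde s\|\le c\,\omega(r)$. Using (A) at both points we obtain

$$cr\omega(r)\ge\langle s,\tilde x-x\rangle=-\langle\tilde s,x-\tilde x\rangle+\langle s-\tilde s,\tilde x-x\rangle\ge-cr\omega(r),$$

and likewise with the points exchanged. So the two jets are $c$-compatible, and (b) follows from (B).

We apply Proposition 3.1 for each $a\in\mathcal A$. This yields finitely many $C^{1,\omega}$ functions, nonpositive on $S\cap U$, such that every vector $s_a(F)$ above is the gradient at $x$ of a function active at $x$. Lemma 3.2 gives (2.1), and Lemma 2.1 completes the proof. □

## 4. Descriptions of higher smoothness

For $k\ge2$ a normal vector no longer determines a jet. Moreover, the ridges of a set with a smooth subregular description can be singular. An example is the system $x_4\ge0$, $x_4\ge x_1^2+x_2^2-x_3^2$, which satisfies MFCQ. We show that it is enough to examine the manifolds in $S$ along which the normal cone is uniformly wide. These manifolds determine the jets that are needed.

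For a nonempty set $K\subset\{1,\dots,n\}$ we write $y=(y',y'')$, where $y''\in\mathbb R^K$ collects the coordinates in $K$. Derivatives with respect to $y''$ are marked in the same way.

**Definition 4.1.** *Let $b\in\mathbb Z^K$ with $\|b\|\le13n^2$. A* sharp edge *of type $(K,b)$ is a graph $\Sigma=\{(z,\varphi(z))\mid z\in D\}\subset S$, where $D$ is open and $\varphi$ is a $C^1$ mapping whose partial derivatives have components bounded in absolute value by $2$, such that*

$$\Lambda_x(b+\mathcal B)\subset N(x),\quad\forall x\in\Sigma,\qquad\text{where }\Lambda_x\beta:=(-D\varphi(x')^T\beta,\beta). \tag{4.1}$$

*We call $\Lambda_xb$ an* edge normal *at $x$. A point $x\in\Sigma$ is* smooth *if $\varphi$ is $C^k$ near $x'$. In this case let $\varphi_x$ be the Taylor polynomial of order $k$ of $\varphi$ at $x'$. The pair $(x,P)$ with*

$$P(y):=\langle b,y''-\varphi_x(y')\rangle$$

*is called an* edge jet.

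There are finitely many types. If $K=\{1,\dots,n\}$, a sharp edge is a single point. The case $|K|=1$ covers smooth pieces of the boundary.

The range of $\Lambda_x$ is the normal space of $\Sigma$, and it contains $N(x)$. Hence (4.1) says that $b+\mathcal B\subset N''(x):=\{v''\mid v\in N(x)\}$. Note that $\|\Lambda_x\|\le2n$.

Let $E(x)$ be the set of all limits of edge normals at points $x_j\to x$, and put $Z(x):=\operatorname{conv}(E(x)\cup\{0\})$. The mapping $Z$ is uniformly bounded and has closed graph.

**Lemma 4.2.** *If $S$ has a finite subregular description of class $C^1$, then there is some $c$ with $N(x)\cap\mathcal B\subset cZ(x)$ for all $x\in S$ near $\bar x$.*

*Proof.* We work in an open neighborhood of $\bar x$ on which the conclusions of Lemma 2.1 hold. Call $v\in N(x)$ *inherited* if there are $x_j\to x$ in $S$ and $v_j\to v$ with $v_j\in N(x_j)$ and $I(x_j)\subsetneq I(x)$.

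*Claim 1. Every relative boundary point $v$ of $N(x)$ is inherited.*

There is some $u\in T(x)$ with $\langle v,u\rangle=0$ and $\langle\nabla g_i(x),u\rangle<0$ for some $i\in I(x)$. Let $x_t$ be a point of $S$ nearest to $x+t(u+v)$. By (2.2), each cluster point $\tilde u\in T(x)$ of $(x_t-x)/t$ satisfies $\|u+v-\tilde u\|\le\|v\|$. Since $u$ is the projection of $u+v$ onto $T(x)$, we get $(x_t-x)/t\to u$. Therefore $g_i(x_t)<0$ for small $t$, and the vectors $u+v-(x_t-x)/t\in N(x_t)$ converge to $v$.

*Claim 2. If some $v\in N(x)$ is not inherited, then near $x$ the set $\Sigma:=\{y\mid g_i(y)=0,\ i\in I(x)\}$ is a $C^1$ manifold contained in $S$, whose normal space at $x$ is $W:=\operatorname{span}N(x)$.*

Choose $J\subset I(x)$ such that the gradients $\nabla g_i(x)$, $i\in J$, form a basis of $W$. Near $x$, the set $\Sigma_J:=\{g_J=0\}$ is a manifold on which the orthogonal projection $\Pi$ onto $W^\perp$ is injective. For $z\in\Sigma_J$ let $y_z$ maximize

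$$\langle v,y\rangle-\|\Pi(y-z)\|\quad\text{over }y\in S\cap(x+\epsilon\mathcal B).$$

By Claim 1, $v$ lies in the relative interior of $N(x)$. Hence $\langle v,u\rangle<\|\Pi u\|$ for all $u\in T(x)\setminus\{0\}$. For small fixed $\epsilon$, the point $x$ is therefore the only maximizer when $z=x$. It follows that $y_z\to x$ as $z\to x$.

Since $N$ has closed graph, it coincides with the limiting normal cone. The first order optimality condition [20, Thm. 8.15] gives $\zeta_z\in W^\perp\cap\mathcal B$ with

$$v-\zeta_z\in N(y_z),\qquad\|\zeta_z\|=1\ \text{ unless }\Pi y_z=\Pi z.$$

Closedness of the graph and $N(x)\subset W$ imply $\zeta_z\to0$. Thus, for $z$ near $x$, we have $\Pi y_z=\Pi z$. We also have $I(y_z)=I(x)$, because $v$ is not inherited. In particular $y_z\in\Sigma_J$, so $y_z=z$. This shows that $\Sigma_J=\Sigma\subset S$ near $x$.

We now prove the lemma by induction on $|I(x)|$, allowing the constant to grow at each of the at most $m$ steps. If $I(x)=\emptyset$, then $N(x)=\{0\}$. In the induction step, closedness of the graph of $Z$ gives $v\in c\|v\|Z(x)$ for every inherited $v$.

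Let $v\in N(x)$ be a unit vector which is not inherited, and let $\Sigma$ be as in Claim 2. Choose $K$ to index a maximal minor of largest absolute value in a basis matrix of $W$. By Cramer's rule, $\Sigma$ is locally the graph of a mapping $\varphi$ such that the entries of $D\varphi(x')$ lie in $[-1,1]$.

The same constraints are active at all points of $\Sigma$ near $x$. Suppose that $b+2\mathcal B\subset N''(x)$. By (2.1), $b+2\mathcal B\subset N''(y)+\mathcal B$ for $y\in\Sigma$ near $x$, and so $b+\mathcal B\subset N''(y)$ by separation. Consequently,

$$b\in\mathbb Z^K,\quad\|b\|\le13n^2,\quad b+2\mathcal B\subset N''(x)\qquad\Longrightarrow\qquad\Lambda_xb\in E(x). \tag{4.2}$$

We distinguish three cases.

If $N''(x)=\mathbb R^K$, then (4.2) applies to $b=\pm e_j$. Hence $v=\Lambda_xv''\in\sqrt n\,Z(x)$.

If for some $j\in K$ neither of the points $v''\pm e_j$ lies in $N''(x)$, then $v''$ is a convex combination of two boundary points of $N''(x)$ of norm at most $2$. Their images under $\Lambda_x$ are inherited by Claim 1, so $v\in cZ(x)$.

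In the remaining case, $N''(x)\ne\mathbb R^K$ contains a simplex with vertices $v''$ and $v''+\sigma_je_j$, $j\in K$, where $\sigma_j=\pm1$. This simplex contains a ball of radius $1/(2n)$ whose center has norm at most $2$. Multiplying by $2n(2+\sqrt n)$ and rounding the center, we find some $b$ as in (4.2). A unit vector $u\in N''(x)^\circ$ satisfies $\langle b,u\rangle\le-2$. Hence the largest $t\ge0$ with $v''-tb\in N''(x)$ is at most $\frac12$. For this $t$ the vector $v-t\Lambda_xb$ is inherited by Claim 1, and its norm is bounded in terms of $n$. Again $v\in cZ(x)$. □

**Theorem 4.3.** *Let $k\ge1$. Then $S$ has a finite subregular description of class $C^{k,\omega}$ if and only if (A) and (B) hold and there are an open ball $U$ around $\bar x$ and numbers $M$, $p$ such that*

**(E1)** *the smooth points are dense in every sharp edge contained in $U$;*

**(E2)** *$P(y)\le M\Omega(\|y-x\|)$ for all edge jets $(x,P)$ based in $U$ and all $y\in S\cap U$;*

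**(E3)** *among any $p+1$ edge jets based in $U$, two are $M$-compatible.*

*Proof.* We begin with sufficiency. By (E2), (E3) and Proposition 3.1, there are finitely many functions $h_l\in C^{k,\omega}$, nonpositive on $S\cap U$, which realize all edge jets based in $U$. Thus each edge normal at a smooth point is the gradient of some $h_l$ active at that point.

By (E1) and continuity, each element of $E(x)$, $x\in S\cap U$, is the gradient of some $h_l$ active at $x$. Theorem 3.4 shows that Lemma 4.2 is applicable. Hence the $h_l$ satisfy (2.1), and they form a subregular description by Lemma 2.1.

Now let (1.2) be a subregular description of class $C^{k,\omega}$. Conditions (A) and (B) follow from Theorem 3.4. It suffices to prove (E1)–(E3) for one type $(K,b)$ at a time.

Let $\mathcal J$ be the family of sets $J\subset I(\bar x)$ with $|J|=|K|$ for which $D''g_J(\bar x)$ is invertible. For $J\in\mathcal J$, the set $\{g_J=0\}$ is near $\bar x$ the graph of a mapping $\varphi_J$ of class $C^{k,\omega}$.

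Let $\Sigma\subset U$ be a sharp edge of type $(K,b)$. Call $x\in\Sigma$ *generic* if $I(\cdot)$ is constant on $\Sigma$ near $x$. Generic points are dense, because in any open part of $\Sigma$ a point with the fewest active indices is generic. By (4.1) and (2.1),

$$b+\mathcal B\subset\kappa_1\operatorname{conv}\big(\{0\}\cup\{\nabla''g_i(x)\mid i\in I(x)\}\big), \tag{4.3}$$

where $\kappa_1$ is independent of $x$ and $\Sigma$. Comparing volumes, we find $J\subset I(x)$ with $|J|=|K|$ and $|\det D''g_J(x)|\ge c^{-1}$. If $U$ is small, this forces $J\in\mathcal J$. For generic $x$ we then have $\varphi=\varphi_J$ near $x'$, which proves (E1).

Every smooth point is a limit of generic points with the same $J$. Hence every edge jet of this type is a Taylor jet of one of the finitely many $C^{k,\omega}$ functions

$$y\mapsto\langle b,y''-\varphi_J(y')\rangle,\quad J\in\mathcal J. \tag{4.4}$$

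This proves (E3).

It remains to prove (E2), and by continuity we may assume that $x$ is generic. For $y\in S\cap U$ put $\hat y:=(y',\varphi_J(y'))$ and $w:=y''-\varphi_J(y')$. For $i\in I(x)$, the $C^{k,\omega}$ function $z\mapsto g_i(z,\varphi_J(z))$ vanishes near $x'$. Therefore

$$|g_i(\hat y)|\le c\,\Omega(\|y-x\|).$$

If $U$ is small, continuity of the gradients and $g_i(y)\le0$ give

$$\langle\nabla''g_i(x),w\rangle\le g_i(y)-g_i(\hat y)+\frac{\|w\|}{\kappa_1}\le c\,\Omega(\|y-x\|)+\frac{\|w\|}{\kappa_1}.$$

Evaluating the support functions of both sides of (4.3) at $w$, we obtain

$$\langle b,w\rangle+\|w\|\le c\kappa_1\Omega(\|y-x\|)+\|w\|.$$

The terms $\|w\|$ cancel. Since $|P(y)-\langle b,w\rangle|\le c\,\Omega(\|y-x\|)$ by Taylor's formula, (E2) follows. □

## 5. Applications and examples

Recall that a system $h(x)=0$, $g_i(x)\le0$ satisfies MFCQ at $\bar x$ if $Dh(\bar x)$ is surjective and some $u\in\ker Dh(\bar x)$ has $\langle\nabla g_i(\bar x),u\rangle<0$ for all active $i$. Our first application shows that, at the level of sets, subregularity differs from MFCQ only by allowing the dimension of the tangent cone to change.

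**Theorem 5.1.** *Assume that $S$ has a finite subregular description of class $C^{k,\omega}$. Then $S$ has a description by finitely many $C^{k,\omega}$ equations and inequalities satisfying MFCQ at $\bar x$ if and only if $\dim T(x)$ is constant for $x\in S$ near $\bar x$.*

*Proof.* MFCQ persists at nearby feasible points, and there the codimension of $T(x)$ is the number of equations. So the condition is necessary.

Conversely, let $V:=\operatorname{span}T(\bar x)$ have codimension $q$, and rotate the coordinates so that $V=\{y''=0\}$. We first construct $h\in C^{k,\omega}$, with values in $\mathbb R^q$, which vanishes on $S$ near $\bar x$ and satisfies $Dh(\bar x)u=u''$. For $q=0$ there is nothing to do.

The points $x$ near which $I(\cdot)$ is constant on $S$ are dense in $S$ near $\bar x$. At such a point no normal is inherited. By Claims 1 and 2 in the proof of Lemma 4.2, $N(x)$ is a subspace and $S$ is a manifold near $x$. By assumption $\dim N(x)=q$. Since $N$ has closed graph, these subspaces converge to $V^\perp$ as $x\to\bar x$.

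Thus, near such a point close to $\bar x$, the set $S$ is a sharp edge of each type $(K,\pm e_j)$. By (E1) and (E2), there is a dense subset $X$ of $S$ near $\bar x$ such that

$$\|y''-\varphi_x(y')\|\le c\,\Omega(\|y-x\|),\quad x\in X,\ y\in S\cap U. \tag{5.1}$$

Choose finitely many $u_l\in T(\bar x)$ such that no nonzero polynomial of degree at most $k$ on $V$ vanishes at all of them. For distinct $x,\tilde x\in X$ close to $\bar x$ and $r=\|x-\tilde x\|$, relation (2.2) gives points $x+ru_l+o(r)$ in $S$. By (5.1), the polynomial $z\mapsto(\varphi_x-\varphi_{\tilde x})(x'+rz)$ is bounded by $c\,\Omega(r)$ at points close to the $u_l'$. Hence all its coefficients are bounded by $c\,\Omega(r)$.

So the jets $(x,y''-\varphi_x(y'))$ are pairwise compatible in each component, with a common constant. The Whitney–Glaeser theorem gives $h$. Its derivative at $\bar x$ has the required form because $D\varphi_x(x')\to0$.

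Let $I_1:=\{i\in I(\bar x)\mid\nabla g_i(\bar x)\notin V^\perp\}$ and consider the system

$$h(y)=0,\qquad g_i(y)\le0,\quad i\in I_1.$$

It satisfies MFCQ, as any relative interior point of $T(\bar x)$ shows, and it holds on $S$ near $\bar x$.

Suppose that it has solutions $y\notin S$ converging to $\bar x$. Let $x\in S$ be nearest to $y$ and put $v:=(y-x)/\|y-x\|$. From $h(x)=h(y)$ we get $v''\to0$, so $\langle\nabla g_i(x),v\rangle\to0$ for $i\in I(x)\setminus I_1$. For $i\in I(x)\cap I_1$, the relation $g_i(y)\le g_i(x)$ gives $\langle\nabla g_i(x),v\rangle\le o(1)$. Now (2.1) yields $1=\langle v,v\rangle\le o(1)$, a contradiction. □

For semialgebraic sets, the modulus and the number $p$ can be eliminated from our conditions. Besides the standard theory [4] we use two results.

- A semialgebraic multifunction with closed values is continuous outside a semialgebraic subset of its domain of smaller dimension [7].
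- A bounded semialgebraic set is a finite union of *quasiconvex* pieces, in each of which any two points $x,\tilde x$ are joined by a path of length at most $c\|x-\tilde x\|$ [13].

**Theorem 5.2.** *Let $S$ be semialgebraic and $k\ge1$. Then $S$ has a finite subregular description of class $C^k$ if and only if there is an open ball $U$ around $\bar x$ with the following properties.*

1. *For each $\epsilon>0$ there is some $\delta>0$ such that, for $x,y\in S\cap U$ with $\|y-x\|<\delta$, all $v\in N(x)\cap\mathcal B$ and all edge jets $(x,P)$,*
$$\langle v,y-x\rangle\le\epsilon\|y-x\|,\qquad P(y)\le\epsilon\|y-x\|^k.$$
2. *The edge jets based in $U$ are bounded. For each $x\in S\cap U$, the faces of the normal cones and the edge jets at points converging to $x$ have only finitely many limits.*

*For $k=1$ the conditions on edge jets can be omitted. If $S$ and $\bar x$ are given by real algebraic data, the existence of such a description is decidable.*

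*Proof.* Necessity follows from (A), (B), (E2) and (4.4). For sufficiency we pass to a smaller ball. Property 1 gives (A) and (E2) for some modulus. As finitely many moduli can be replaced by their sum, we may verify the other conditions separately.

By property 2, each $N(x)$ has finitely many faces. By semialgebraic choice and uniform finiteness, these faces are the values of finitely many semialgebraic multifunctions. Using the two results above and induction on the dimension, we split their domains into finitely many quasiconvex pieces on which they are continuous with respect to $\rho$.

At a point of the closure of a piece, such a multifunction has only one limit. Otherwise short connecting paths would produce limits at all intermediate distances from one of them, contrary to property 2. Hence it is uniformly continuous on the piece, and (B) follows. For $k=1$ we can now apply Theorem 3.4.

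For the edge conditions let $S_q:=\{x\in S\cap U\mid\dim N(x)=q\}$. Regular normals are orthogonal to every manifold contained in $S$, so $\dim S_q\le n-q$. Let $R_q$ be the semialgebraic set of points near which $S_q$ is a $C^k$ manifold of dimension $n-q$. Then $\dim(S_q\setminus R_q)<n-q$.

A sharp edge in $U$ with $|K|=q$ lies in $S_q$, so a dense part of it is open in $R_q$. This proves (E1). It also shows that all edge jets of type $(K,b)$ are limits of edge jets of the manifold $\Sigma_{K,b}$, defined as the union of the sharp edges of this type which are open in $R_q$. This manifold is semialgebraic.

Split $\Sigma_{K,b}$ into quasiconvex pieces. As before, on each piece the derivatives of $\varphi$ of order $k$ are uniformly continuous functions of the base point, with some modulus $\omega$. Join $x$ to $\tilde x$ in a piece by a path of length at most $cr$, where $r=\|x-\tilde x\|$. Along this path

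$$\|\partial^\alpha(\varphi-\varphi_x)\|\le cr^{k-|\alpha|}\omega(r).$$

For $|\alpha|=k$ this is the uniform continuity, and for smaller $|\alpha|$ it follows by successive integration along the path. Thus the jets of a piece, together with their limits, are pairwise compatible with a common constant. Hence (E3) holds and Theorem 4.3 applies.

Finally, properties 1 and 2 are unchanged if only the jets of the manifolds $\Sigma_{K,b}$ are used. The set of limits at $x$ is compact, so it is finite exactly when its nonzero distances are bounded away from $0$. This means that there is some $\gamma>0$ such that, for every $\epsilon>0$, any two faces (or two jets) based sufficiently close to $x$ have distance less than $\epsilon$ or greater than $\gamma$. Both properties are therefore first order sentences over the real field, and the Tarski–Seidenberg theorem decides them. □

We conclude with some examples. The first is a polynomial system which can be repaired in the class $C^{1,1}$, but not in the class $C^2$.

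**Example 5.3.** Let $r:=(x_1^4+x_2^4)^{1/2}$, let $\bar x=0$, and let $S\subset\mathbb R^4$ be given by

$$-x_4\le0,\qquad x_4+x_3^2-x_1^4-x_2^4\le0.$$

The multiplier $(1,1)$ and the direction $e_3$ violate the second order necessary condition of [8, Thm. 4.1], so the system is not subregular. It becomes subregular after adding the redundant $C^{1,1}$ inequalities $\pm x_3\le r$. To see this, first project $x_3$ onto $[-r,r]$ and then adjust $x_4$.

Suppose that $S$ had a finite subregular description of class $C^2$. At a point $(x_1,x_2,r,0)$ the vector $(-\nabla r,1,0)$ is a regular normal. By (2.1), at each such point near $0$ some constraint with $g_i(0)=0$ and $\partial_3g_i(0)>0$ is active. Solving $g_i(x_1,x_2,x_3,0)=0$ for $x_3$, we see that $r$ is locally the minimum of finitely many nonnegative $C^2$ functions vanishing at $0$. By homogeneity, $r$ is then a minimum of finitely many quadratic forms. This is impossible, since $x_1^4+x_2^4$ is not the square of a quadratic form.

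**Example 5.4.** Let $S=\{x\in\mathbb R^3\mid x_1^2+x_2^2\le x_3^4\}$ and $\bar x=0$. The requirement that $(x_1,x_2,x_3^2)$ belong to the second order cone is a subregular description, so $S$ is prox-regular. After adding the inequalities $\pm x_1\le x_3^2$ and $\pm x_2\le x_3^2$ to the original one, the Abadie condition holds at every feasible point. However, every ray in the plane $x_3=0$ is a limit of normal cones at points converging to $0$. Hence (B) fails for every modulus, and $S$ has no finite subregular description of class $C^1$.

**Example 5.5.** The set $S=\{x\in\mathbb R^2\mid x_2\ge x_1|x_1|\}$ is described by one regular $C^{1,1}$ inequality. Its boundary lies on two parabolas, and (E1) and (E3) hold at $\bar x=0$ for $k=2$. For small $t>0$, the polynomial $P(y)=y_1^2-y_2$ gives an edge jet at $(t,t^2)$, and $P(-t,-t^2)=2t^2$. Thus (E2) fails for every modulus, and there is no finite subregular description of class $C^2$.
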